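\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Sm}{\mathcal S_m}
\newcommand{\sM}{\mathsf M}

\title{Minimax Bounds for I.I.D. Paths of a Martingale Driven Model\\ with Random Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of $J_0$ from $N$ independent paths of $dZ_t=J_0(t)d\langle M\rangle_t+dM_t$ on $[0,1]$, where $M$ is an unknown continuous martingale with $\E[M_t^2]=t$, and where the squared error is weighted by the observed quadratic variations. The function $J_0$ lies in the unit ball of $\mathbb L^2$, within distance $b$ of a space of dimension $m\leqslant N$. For a deterministic $\langle M\rangle$, the risk is known to be of order $b^2+m/N$. We prove that no estimator keeps this bound when $\langle M\rangle$ is random. Put $L=\log(eN/m)$. For regular piecewise polynomials of a fixed degree $r\geqslant1$, the minimax risk has the exact order
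\[
\sqrt{(b^2+m/N)(b^2+Lm/N)}.
\]
For the trigonometric basis with $m\geqslant3$, the same lower bound holds, and it is attained up to a factor $\sqrt{\log(eL)}$. So a random quadratic variation costs about $\sqrt L$ in a well-specified model, whereas an oracle inequality with a fixed leading constant must pay $L$. The projection least squares estimator has an infinite worst-case risk.
\end{abstract}

\section{Introduction}

Drift estimation from many independent paths, observed on a fixed time interval, has developed quickly in recent years. For diffusion processes, see Comte and Genon-Catalot \cite{CGC} on a projection least squares estimator, and Marie and Rosier \cite{MR} on a kernel estimator. For a drift depending on time only, Marie \cite{Marie} introduced the model
\begin{equation}\label{model}
Z_t=\int_0^tJ_0(s)d\langle M\rangle_s+M_t;\qquad t\in[0,1],
\end{equation}
where $M$ is a continuous square integrable martingale with $M_0=0$ (we take the time horizon equal to $1$). From independent copies $Z^1,\dots,Z^N$ of $Z$, his estimator $\widehat J_{m,N}$ minimizes
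\[
\gamma_N(J):=\frac1N\sum_{i=1}^N\left(\int_0^1J^2d\langle M^i\rangle-2\int_0^1JdZ^i\right)
\]
over an $m$-dimensional space $\Sm$. Assuming that $\langle M\rangle$ is deterministic, he proves that
\begin{equation}\label{marie}
\E\int_0^1(\widehat J_{m,N}-J_0)^2d\langle M\rangle\leqslant\min_{J\in\Sm}\int_0^1(J-J_0)^2d\langle M\rangle+\frac{2m}N,
\end{equation}
and that a penalty proportional to $m/N$ selects the dimension.

Neither the model nor $\gamma_N$ requires this assumption, since $\langle M^i\rangle=\langle Z^i\rangle$ is observed. In finance, \eqref{model} with a random $\langle M\rangle$ is the structure condition (see Schweizer \cite{Sch}) for an asset with stochastic volatility and a deterministic ratio of mean to variance. Our purpose is to find how much of \eqref{marie} survives in that case.

We allow every continuous martingale with the covariance of a Brownian motion, and we keep the loss of \eqref{marie}, averaged over the observed quadratic variations. Let $J_0$ range over the functions of the unit ball of $\mathbb L^2([0,1],dt)$ within distance $b$ of $\Sm$, where $m\leqslant N$, and put
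\[
v:=\frac mN,\qquad L:=\log\frac{eN}m,\qquad \rho(b):=\sqrt{(b^2+v)(b^2+vL)}.
\]
For regular piecewise polynomials of a fixed degree $r\geqslant1$, the minimax risk is of order $\rho(b)$. For the trigonometric basis used in \cite{Marie}, with $m\geqslant3$, it lies between constant multiples of $\rho(b)$ and of $\rho(b)\sqrt{\log(eL)}$. For both families, three consequences follow.
\begin{itemize}
\item If $J_0\in\Sm$, then the price of a random quadratic variation is $L^{1/2+o(1)}$ as $L\to\infty$.
\item In any extension of \eqref{marie} with a fixed constant in front of the bias, the term $m/N$ must become $Lm/N$. This holds for every estimator, and it is sharp.
\item Even for $J_0=0$, the worst-case risk of $\widehat J_{m,N}$ is infinite. That of its ridge version, with penalty $v\|J\|_2^2$, is of order $Lm/N$ for large $L$.
\end{itemize}

The closest earlier results concern regression with an adaptive design. Logarithmic upper bounds come from self-normalized martingale inequalities; see Lai and Wei \cite{LW}, de la Pe\~na et al.\ \cite{PKL} and Abbasi-Yadkori et al.\ \cite{APS}. Khamaru et al.\ \cite{KDLMW} and Lattimore \cite{Lat} prove that the logarithm cannot be removed in general. See also Duchi and Haque \cite{DH} on the iterated logarithm in dimension one, Chen et al.\ \cite{CQRZ} on the failure of scale-free bounds in higher dimension, and Delattre and Ga\"iffas \cite{DG} on random pointwise rates under martingale noise. The multivariate lower bounds among these use covariates built for the purpose. In Model \eqref{model}, the covariate is the vector of basis functions at time $t$. It runs once along a prescribed curve, and only the amount of information collected at each point can react to the noise. Our results show that this restriction halves the exponent of the logarithm, and that misspecification restores it. We know of no earlier occurrence of the rate $\rho(b)$.

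Some limits should be stated. Our lower bound uses that the law of $M$ is unknown, and it is obtained with martingales having rare and large bursts of volatility. Its constants are very small, and we have not optimized them. We do not close the gap $\sqrt{\log(eL)}$ for the trigonometric basis, and we do not study the selection of $m$.

Section \ref{s:main} states the main theorem, and Section \ref{s:lower} proves the lower bound. Section \ref{s:upper} defines two estimators and bounds their risks. Section \ref{s:appl} applies these results to oracle inequalities and to least squares.

\medskip\noindent{\bf Notations:}
\begin{itemize}
\item $\|.\|_2$ is the norm of $\mathbb L^2([0,1],dt)$. For a continuous nondecreasing $A$, $\|f\|_A^2:=\int_0^1f^2dA$.
\item $|.|$ is the Euclidean norm, $\|.\|_{\rm op}$ the spectral norm, and $*$ denotes transposition.
\item $c$ and $C$ are positive constants which may change from line to line. They depend only on the degree $r$ for piecewise polynomials, and are absolute otherwise.
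\end{itemize}

\section{The minimax risk}\label{s:main}

Let $\mathfrak M$ be the class of continuous martingales on $[0,1]$ such that $\E[M_t^2]=t$ for every $t$. For $M\in\mathfrak M$ and a Borel function $f\geqslant0$, we have $\E\int fd\langle M\rangle=\int fdt$. So \eqref{model} is well defined for every square integrable Borel function $J_0$. The loss is measured by
\[
\|f\|_N^2:=\frac1N\sum_{i=1}^N\int_0^1f^2d\langle M^i\rangle .
\]
When $\langle M\rangle$ is deterministic, this is the norm in \eqref{marie}.

\begin{assumption}\label{a:spaces}
We have $m\leqslant N$, and $\Sm$ is one of the following spaces.
\begin{itemize}
\item[(P)] The functions which are polynomials of degree at most $r$ on each cell $[j/n,(j+1)/n)$, $0\leqslant j<n$. Here $r\geqslant1$ and $m=(r+1)n$.
\item[(T)] The span of the first $m\geqslant3$ functions of the trigonometric basis. We then put $n:=\lfloor(m-1)/2\rfloor$, and define the cells in the same way.
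\end{itemize}
\end{assumption}

In both cases $cm\leqslant n\leqslant m/2$. For $b\in[0,1]$, consider
\[
\mathcal F_m(b):=\Big\{J_0:\|J_0\|_2\leqslant1,\ \min_{J\in\Sm}\|J-J_0\|_2\leqslant b\Big\},\qquad
R(b):=\inf_{\widehat J}\sup_{M\in\mathfrak M}\sup_{J_0\in\mathcal F_m(b)}\E[\|\widehat J-J_0\|_N^2].
\]
The infimum runs over all the jointly measurable functions of $t$ and $(Z^1,\dots,Z^N)$.

\begin{theorem}\label{t:main}
Under Assumption \ref{a:spaces}, for every $b\in[0,1]$,
\begin{align*}
c\rho(b)&\leqslant R(b)\leqslant C\rho(b)&&\text{in Case (P)},\\
c\rho(b)&\leqslant R(b)\leqslant C\rho(b)\sqrt{\log\Big(e\,\frac{b^2+vL}{b^2+v}\Big)}&&\text{in Case (T)}.
\end{align*}
\end{theorem}

The theorem gathers Propositions \ref{p:lower}, \ref{p:poly} and \ref{p:sign}. Note that the bias affects the stochastic error: for $v\leqslant b^2\leqslant vL$, the rate $\rho(b)$ is of order $b\sqrt{vL}$.

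\section{A lower bound for every estimator}\label{s:lower}

\begin{proposition}\label{p:lower}
Under Assumption \ref{a:spaces}, $R(b)\geqslant c\rho(b)$ for every $b\in[0,1]$.
\end{proposition}

In each cell, we build two martingales which share their quadratic variation but differ by a drift. This drift hides the slope of $J_0$. Two lemmas are needed. The first one is a Hermite interpolation at the points $c_j:=j/n$.

\begin{lemma}\label{l:interp}
There is a linear map $\mathcal I:\mathbb R^n\times\mathbb R^n\to\Sm$ such that $f=\mathcal I(a,a')$ satisfies
\[
f(c_j)=a_j,\qquad f'(c_j)=na_j',\qquad\|f\|_2^2\leqslant\frac2n(|a|^2+|a'|^2),\qquad\|f''\|_2\leqslant(2\pi n)^2\|f\|_2,
\]
where derivatives are taken cell by cell.
\end{lemma}

\begin{proof}
In Case (P), take $f$ affine on each cell. In Case (T), write $a_j=\sum_{l=0}^{n-1}\widehat a_le^{2\pi ilj/n}$, and likewise for $a'$. Let $f$ be the real part of $\sum_l(p_le^{2\pi ilt}+q_le^{2\pi i(l-n)t})$, where
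\[
p_l:=\Big(1-\frac ln\Big)\widehat a_l+\frac{\widehat a_l'}{2\pi i},\qquad q_l:=\frac ln\widehat a_l-\frac{\widehat a_l'}{2\pi i}.
\]
Then $p_l+q_l=\widehat a_l$ and $2\pi i(lp_l+(l-n)q_l)=n\widehat a_l'$, which gives the values at $c_j$. Both inequalities follow from Parseval's identity.
\end{proof}

For $K\geqslant1$, let $\Theta$ be the $K\times K$ matrix with entries $\Theta_{kl}:=2^{k-l-2}\mathbf 1_{l\geqslant k}$. Its row and column sums are at most $1/2$, so $\|\Theta\|_{\rm op}\leqslant1/2$.

\begin{lemma}\label{l:coupling}
Let $\varepsilon\in(0,1/2]$. There are i.i.d.\ pairs $(G_k^0,G_k^1)_{k\leqslant K}$, with $\mathcal N(0,1)$ marginals, such that
\[
\eta_k:=G_k^1-G_k^0+\varepsilon\in[0,2]\qquad\text{and}\qquad\E[|\Theta(G^1-G^0)|^2]\geqslant\varepsilon K/32.
\]
Let $\Xi\sim\mathcal N(0,I-\Theta\Theta^*)$ be independent of these pairs, and put $\xi^i:=\Theta G^i+\Xi$. Then, for $i\in\{0,1\}$ and every $k$, the variable $\xi_k^i$ is $\mathcal N(0,1)$ and independent of $(\xi_l^i,\eta_l)_{l<k}$.
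\end{lemma}

\begin{proof}
Put $\alpha:=(2\pi e)^{-1/2}$. The standard normal density dominates $\alpha\mathbf 1_{[-1,1)}$, so it is a mixture in which the uniform law on $[-1,1)$ has weight $2\alpha$. On this component, let $G_k^1$ be $G_k^0-\varepsilon$, reduced modulo $2$ into $[-1,1)$. On the other one, let $G_k^1:=G_k^0$. Then $G_k^1\sim\mathcal N(0,1)$, $\eta_k\in\{0,\varepsilon,2\}$ and $\mathbb P[\eta_k=2]=\alpha\varepsilon$. The variables $G_k^1-G_k^0$ are independent and centered, with variance at least $9\alpha\varepsilon/4\geqslant\varepsilon/2$. Since $\sum_{k,l}\Theta_{kl}^2\geqslant K/16$, the first claim follows.

Now fix $i$. The vector $(\xi^i,G^i)$ is Gaussian, $\xi^i$ has covariance $I$, and ${\rm cov}(\xi_k^i,G_l^i)=\Theta_{kl}=0$ for $l<k$. So $\xi_k^i$ is independent of $(\xi_l^i,G_l^i)_{l<k}$. Finally, each $\eta_l$ can be realized as a function of $G_l^i$ and of a uniform variable, these uniform variables being independent of each other and of $(G^i,\Xi)$.
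\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
There are five steps.

\medskip\noindent{\bf Step 1. Parameters.}
When $M$ is a Brownian motion, Assouad's lemma (see \cite{Tsy}, Chapter 2) gives a risk at least $cD\alpha^2$ over the functions with coefficients $\pm\alpha$ on $D$ orthonormal functions, provided that $\alpha\leqslant N^{-1/2}$. Use a basis of $\Sm$ with $\alpha=N^{-1/2}$, and then $N$ functions orthogonal to $\Sm$ with $\alpha=bN^{-1/2}$. This gives $R(b)\geqslant c(b^2+v)$.

Put $K:=\lfloor\frac18\log_2(N/m)\rfloor-6$. If $K<2^{16}$ or $Nb^2>nK/4$, then $\rho(b)\leqslant C(b^2+v)$ and we are done. So assume the contrary; in particular $K\geqslant cL$. Take
\[
\varepsilon^2:=\frac{\max(1,Nb^2/n)}K\leqslant\frac14,\qquad\chi:=\mathbf 1_{Nb^2>n},\qquad s:=2^{-2K-16},\qquad s_k:=2^{-k}s.
\]
Note that $\varepsilon K\geqslant256$, and that
\begin{equation}\label{mass}
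\sum_{k=1}^Ks_k^{-2}\leqslant\frac43\,4^Ks^{-2}\leqslant\frac{sN}n .
\end{equation}

\medskip\noindent{\bf Step 2. The martingales.}
The following construction is made independently in each cell $j$, and the index $j$ is omitted when possible. Divide the window $[c_j,c_j+3s/n)$ into $3\cdot2^K$ \emph{periods} of length $p:=2^{-K}s/n$. In each period, place $K$ disjoint intervals, called \emph{slots} and numbered from left to right, the $k$th one having length $(2^KNs_k^2)^{-1}$. They fit by \eqref{mass}.

Take the variables of Lemma \ref{l:coupling} and an independent $x_1$, uniform on $[c_j,c_j+s/n)$. Put $x_{k+1}:=x_k+s_k\eta_k/n$. These points stay in the window, and
\begin{equation}\label{jump}
s_k(\Theta\eta)_k=\frac14\sum_{l\geqslant k}s_l\eta_l=\frac n4(x_{K+1}-x_k).
\end{equation}
The $k$th \emph{active} slot $S_k$ is the $k$th slot of the period containing $x_k$. Since $\eta_k\geqslant0$, the slots $S_1,\dots,S_K$ come in this order. Let $dA$ be $2^KN$ times the Lebesgue measure on the active slots of all the cells. The mass of $S_k$ is $s_k^{-2}$. Each $x_k$ has a density bounded by $n/s$, so a given slot is active with probability at most $2^{-K}$. Hence the measure $\E[dA]$ has a density $\varrho\leqslant N$.

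For $\omega\in\{0,1\}^n$, let $\overline M^\omega$ be the continuous process which starts at $0$, is constant off the active slots, and moves along the slot $S_k$ of cell $j$ by
\[
s_k^{-1}\big(y\,\xi_k^{\omega_j}+\mathsf b_k(y)\big);\qquad y\in[0,1].
\]
Here $y$ is the affine coordinate on $S_k$, and the $\mathsf b_k$ are Brownian bridges independent of everything else.

This process is a martingale with quadratic variation $A$. Indeed, give the $k$th piece the duration $s_k^{-2}$ and put the pieces of all the cells end to end. Reveal the variables $x_1$ at time $0$, and each $\eta_k$ at the end of its piece. By Lemma \ref{l:coupling}, we obtain a Brownian motion $\mathsf B$ in the resulting filtration. The position of an active slot is known when its piece begins. So each $A_t$ is a bounded stopping time, and $\overline M_t^\omega=\mathsf B_{A_t}$.

\medskip\noindent{\bf Step 3. The drifts.}
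Let $a_j^0$ be uniform on $[-1/4,1/4)$, independently of everything else. Let $a_j^1$ be
\[
a_j^0-\frac n4(x_{K+1}-c_j),
\]
reduced modulo $1/2$ into the same interval, and let $\Omega_j$ be the event that no reduction is needed. The shift is at most $3s/4$, so $\Omega_j$ has probability at least $1/2$ given all the variables of Step 2. For each $\omega$, the vector $a^\omega:=(a_j^{\omega_j})_j$ is uniform on a cube and independent of $\overline M^\omega$.

Put $\beta_k:=\varepsilon s_k\sum_l\Theta_{kl}\leqslant\varepsilon s_k/2$. Let $f_j$ be the deterministic function equal to $\beta_k$ on every slot numbered $k$ in cell $j$, active or not, and to $0$ elsewhere. Define
\[
J^\omega:=\mathcal I(a^\omega,\omega/4)+\chi\sum_j\omega_jf_j,\qquad Z^\omega:=\int_0^\cdot J^\omega dA+\overline M^\omega.
\]
The first term of $J^\omega$ has norm at most $1/2$. Moreover $\|\sum_jf_j\|_2^2\leqslant3nK\varepsilon^2/(4N)$. This is at most $1/4$, and at most $b^2$ when $\chi=1$. Therefore $J^\omega\in\mathcal F_m(b)$.

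\medskip\noindent{\bf Step 4. One path.}
Let $\omega,\omega'$ differ only at $j$, with $\omega_j=0$ and $\omega_j'=1$. Let $g$ vanish off the active slots of cell $j$, and be equal on $S_k$ to
\[
s_k\big(\Theta(G^1-G^0)\big)_k=\frac n4(x_{K+1}-x_k)-\beta_k,
\]
where we used \eqref{jump}. By construction,
\[
\overline M^{\omega'}-\overline M^\omega=\int_0^\cdot gdA\qquad\text{and}\qquad\|g\|_A=|\Theta(G^1-G^0)|.
\]
Put $\zeta:=J^{\omega'}-J^\omega+g$. We claim that
\begin{equation}\label{small}
\|\zeta\|_A\leqslant7/6\qquad\text{on }\Omega_j.
\end{equation}
Consider $h:=\mathcal I(a^{\omega'}-a^\omega,(\omega'-\omega)/4)$. On $\Omega_j$, we have $\|h\|_2^2\leqslant1/(4n)$. The tangent to $h$ at $c_j$ is $\frac n4(t-x_{K+1})$, and its tangents at the other $c_i$ vanish. So $\zeta$ is the sum of three terms on the active slots.
\begin{itemize}
\item The difference between $h$ and its tangents. On window $i$, its square is at most $\frac13(3s/n)^3$ times the integral of $(h'')^2$ over cell $i$. By \eqref{mass} and Lemma \ref{l:interp}, its squared $A$-norm is at most
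\[
\frac43\,4^Ks^{-2}\cdot\frac{9s^3}{n^3}\cdot\frac{(2\pi n)^4}{4n}=48\pi^42^{-16}\leqslant\frac19.
\]
\item The function $\frac n4(t-x_k)$ on the slots $S_k$ of cell $j$. Since $|t-x_k|\leqslant p$, its squared $A$-norm is at most $1/12$.
\item The function $-(1-\chi)f_j$. Its $A$-norm is at most $(1-\chi)\varepsilon\sqrt K/2\leqslant1/2$.
\end{itemize}
This proves \eqref{small}.

Let $\mathcal H$ be generated by the variables $G^0,G^1,x_1,a^0$ of all the cells. Given $\mathcal H$, the measure $dA$ and the functions $J^\omega$ are fixed. The process $Z^\omega$ is then a fixed function plus a centered Gaussian noise, built from the $\Xi$'s and the bridges, which does not depend on $\omega$. Moreover $Z^{\omega'}-Z^\omega=\int_0^\cdot\zeta dA$. The averages of $\zeta$ on the slots shift the $\Xi$'s, whose covariances are at least $\frac34I$, and the rest of $\zeta$ shifts the bridges. By the Cameron-Martin formula, the Kullback divergence between the two conditional laws is at most $\frac23\|\zeta\|_A^2$, which is less than $1$ on $\Omega_j$. By Pinsker's inequality, the minimum of these two laws then has mass at least $1/4$.

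For an estimator $\widehat J$ based on one path, let $\ell_j(\omega)$ be the integral of $(\widehat J(Z^\omega)-J^\omega)^2dA$ over cell $j$. On $\Omega_j$, the integral of $(J^{\omega'}-J^\omega)^2dA$ over this cell is at least $\frac12\|g\|_A^2-2$. For any fixed function, the sum of its squared distances to $J^\omega$ and $J^{\omega'}$ on the cell is at least half of that integral. Thus
\[
\E[\ell_j(\omega)+\ell_j(\omega')]\geqslant\frac14\E\Big[\mathbf 1_{\Omega_j}\Big(\frac14\|g\|_A^2-1\Big)_+\Big]\geqslant\frac18\Big(\frac{\varepsilon K}{128}-1\Big)\geqslant\frac{\varepsilon K}{2048}.
\]
Summing over $j$ and averaging over $\omega$,
\begin{equation}\label{onepath}
2^{-n}\sum_\omega\E[\|\widehat J(Z^\omega)-J^\omega\|_A^2]\geqslant n\varepsilon K/4096.
\end{equation}

\medskip\noindent{\bf Step 5. $N$ paths.}
By an independent draw at time $0$, let $M^\omega$ be $\overline M^\omega$ with probability $1/(2N)$, a Wiener integral of $\sqrt{2N-\varrho}$ with probability $1/(2N)$, and $0$ otherwise. Then $M^\omega\in\mathfrak M$. Given $a^\omega$, the pair $(J^\omega,M^\omega)$ is an admissible instance of Model \eqref{model}.

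For each $i\leqslant N$, consider the event that the $i$th copy is of the first kind and all the others are of the third kind. Its probability is $(2N)^{-1}(1-1/N)^{N-1}\geqslant(2eN)^{-1}$, and these events are disjoint. On the $i$th one, any estimator is a function of $Z^i$ alone, and $\|.\|_N^2=\|.\|_A^2/N$. By \eqref{onepath},
\[
R(b)\geqslant c\,\frac{n\varepsilon K}N=c\sqrt{\max\Big(\frac nN,b^2\Big)\frac{nK}N}\geqslant c\rho(b),
\]
where the last inequality uses $b^2\leqslant nK/(4N)$.
\end{proof}

\section{Two estimators of the map $J_0$ and their risk bounds}\label{s:upper}

Put $\sM:=\sum_iM^i$, $A:=\langle\sM\rangle=\sum_i\langle M^i\rangle$ and
\[
Y_t^J:=\sum_iZ_t^i-\int_0^tJdA=\int_0^t(J_0-J)dA+\sM_t.
\]
The processes $A$ and $Y^J$ are observed, $\E[dA]=Ndt$ and $\|.\|_A^2=N\|.\|_N^2$. Throughout this section, $J^\circ$ is the orthogonal projection of $J_0$ on $\Sm$ in $\mathbb L^2([0,1],dt)$, and $b:=\|J_0-J^\circ\|_2$.

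Given a vector $\phi$ of functions with bounded variation and a positive definite matrix $V_0$, define
\begin{equation}\label{lev}
V_t:=V_0+\int_0^t\phi\phi^*dA,\qquad w_t^2:=\phi(t)^*V_t^{-1}\phi(t),\qquad\tau_t:=\int_0^tw^2dA=\log\frac{\det V_t}{\det V_0}.
\end{equation}
For $h=\theta^*\phi$, write $\|h\|_V^2:=\theta^*V_1\theta$. We use freely the Dambis-Dubins-Schwarz theorem and the inequalities of Doob, Burkholder-Davis-Gundy and Bernstein for continuous martingales (see \cite{RY}).

Both estimators test the residual $Y^J$ against predictable weights. Such weights are also the basis of online debiasing \cite{KDLMW}. Here they are nonnegative, so that a drift of constant sign cannot cancel out. Criteria made of signed sums of residuals are used, for independent data, by Baraud \cite{Bar}.

\subsection{A piecewise polynomial estimator}

Consider Case (P). The estimator $\overline J$ is defined cell by cell. Fix a cell, rescale it to $[0,1]$, and restart $A$, $\sM$ and $Y^J$ from $0$, so that $\E[A_1]=N/n$. Use \eqref{lev} with
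\[
\phi(t):=(1,t,\dots,t^r)^*\qquad\text{and}\qquad V_0:=\sum_{i=0}^r\phi(-i)\phi(-i)^*.
\]
Put
\[
F_t:=w_te^{\tau_t/2},\qquad\sigma_t:=\log\Big(1+\int_0^tF^{2r}dA\Big),\qquad u_t:=F_t^re^{-\sigma_t/2},
\]
so that $d\sigma=u^2dA$. The two clocks $\tau$ and $\sigma$ cut the cell into the \emph{blocks}
\[
I_k:=\{t:k\leqslant\tau_t<k+1\}\qquad\text{and}\qquad I_k':=\{t:k\leqslant\sigma_t<k+1\};\qquad k\geqslant0.
\]
Let $T_k:=\inf I_k$ and $\psi(x):=x|x|$. For a polynomial $J$ of degree at most $r$, define
\[
z_k(J):=\int_{I_k'}u\,dY^J,\qquad q_k(J):=\Big|V_{T_k}^{-1/2}\int_{I_k}\phi\,dY^J\Big|,
\]
\[
\Gamma(J):=\max_{0\leqslant l\leqslant\sigma_1}\Big|\sum_{k<l}\psi(z_k(J))\Big|+\max_{0\leqslant k\leqslant\tau_1}q_k(J)^2+\sum_{i=0}^rJ(-i)^2.
\]
This objective function is continuous and coercive. On the cell, $\overline J$ is a measurable minimizer of $\Gamma$. It involves no tuning parameter.

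\begin{proposition}\label{p:poly}
In Case (P) of Assumption \ref{a:spaces}, for every $M\in\mathfrak M$ and every $J_0\in\mathbb L^2([0,1],dt)$,
\[
\E[\|\overline J-J_0\|_N^2]\leqslant C\big(b^2+b\sqrt{vL}+v\sqrt L+v\|J_0\|_2^2\big).
\]
\end{proposition}

Each of $b^2$, $b\sqrt{vL}$ and $v\sqrt L$ is at most $\rho(b)$, so this gives the upper bound of Theorem \ref{t:main} in Case (P). We first establish two pathwise lemmas.

\begin{lemma}\label{l:clock}
The function $F$ is convex and nondecreasing, with $F_0=1$. Moreover $d\tau\leqslant d\sigma$ and $\sigma_1\leqslant C\log(2+A_1)$.
\end{lemma}

\begin{proof}
Let $\mu:=\sum_{i=0}^r\delta_{-i}+dA$. By the Cauchy-Binet formula for moment determinants (Heine's formula),
\[
F_t^2\det V_0=\det(V_t+\phi(t)\phi(t)^*)-\det V_t=\frac1{r!}\int\prod_{i<j}(y_i-y_j)^2\prod_{i=1}^r(t-y_i)_+^2\,\mu^{\otimes r}(dy).
\]
Each function $t\mapsto\prod_i(t-y_i)_+$ is nonnegative, nondecreasing and convex. So is $F$, which is an $\mathbb L^2$-norm of such functions. The formula also gives $F_1^2\leqslant C(1+A_1)^r$, whence the bound on $\sigma_1$. Next, $F_0=w_0=1$, because $\phi(0),\dots,\phi(-r)$ form a basis. Finally, $e^{\tau_t}=1+\int_0^tF^2dA$. Therefore $e^{\sigma_t}\leqslant F_t^{2r-2}e^{\tau_t}$, which means that $u_t\geqslant w_t$.
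\end{proof}

\begin{lemma}\label{l:det}
For all polynomials $J,J'$ of degree at most $r$, $\|J-J'\|_V^2\leqslant C(\Gamma(J)+\Gamma(J'))$.
\end{lemma}

\begin{proof}
Put $h:=J-J'\neq0$, $S:=\Gamma(J)+\Gamma(J')$ and $E:=\|h\|_V\sqrt{2S}$. Since $hdA=dY^{J'}-dY^J$,
\[
\int_{I_k}h^2dA\leqslant\|h\|_V\big(q_k(J)+q_k(J')\big)\leqslant E.
\]
By Lemma \ref{l:clock}, a $\sigma$-block meets at most two $\tau$-blocks, so $\int_{I_k'}h^2dA\leqslant2E$.

\medskip\noindent{\bf Step 1.} Up to finitely many points, $[0,1]$ is a union of at most $C$ intervals with the following properties. On each of them, $h$ has a constant sign, $2^{-r}p\leqslant|h|\leqslant2^rp$ for some function $p(t)=\alpha|t-x|^d$ with $d\in\{0,\dots,r\}$, and
\[
\text{(i) $p/F$ is nondecreasing,}\qquad\text{or}\qquad\text{(ii) $p/F^r$ is nonincreasing.}
\]
The comparison with $p$ is a standard device (see Carbery et al.\ \cite{CRW}). If $h$ is constant, take $d=0$. Otherwise, consider the interval on which a given real part $x$ of a zero of $h$ is the nearest to $t$ among these real parts. There, for every zero $z$, the distance $|t-z|$ is within a factor $2$ of $\max(|t-x|,|x-z|)$. Cutting at $x$ and at the points where $|t-x|=|x-z|$ gives $p$.

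If $d=0$, or if the interval lies to the left of $x$, then (ii) holds. In the remaining case, the superlevel sets of $(t-x)/F_t$ are intervals, because $F$ is convex. So this ratio is first nondecreasing, which gives (i), and then nonincreasing, which gives (ii).

\medskip\noindent{\bf Step 2.} Let $I$ be an interval of type (i). If it meets at most two $\tau$-blocks, then $\int_Ih^2dA\leqslant2E$. Otherwise, let $I_k$ be the last but one of the $\tau$-blocks that it meets. This block lies in $I$ and has $\tau$-mass $1$. Since $h^2dA=(h/F)^2e^\tau d\tau$,
\[
\int_{I\cap[0,T_k]}h^2dA\leqslant4^r\frac{p(T_k)^2}{F_{T_k}^2}e^k\leqslant16^r\int_{I_k}h^2dA.
\]
Hence $\int_Ih^2dA\leqslant CE$.

\medskip\noindent{\bf Step 3.} Let $I$ be of type (ii), and let $I_{k_0}',\dots,I_{k_1}'$ be the $\sigma$-blocks that it meets. The first two contribute at most $4E$. Put $g:=h/u=he^{\sigma/2}/F^r$, so that $h^2dA=g^2d\sigma$. For $k_0<k<k_1$, the block $I_k'$ lies in $I$ and has $\sigma$-mass $1$. Moreover $|g(t)|\leqslant4^re|g(t')|$ for $t'\in I_k'$ and $t\in I_{k+1}'\cap I$. Therefore
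\[
\int_{I_{k+1}'\cap I}h^2dA\leqslant C\Big(\int_{I_k'}gd\sigma\Big)^2=C\big(z_k(J')-z_k(J)\big)^2.
\]
All these differences have the sign of $h$ on $I$. Since $(y-x)^2\leqslant2(\psi(y)-\psi(x))$ whenever $y\geqslant x$,
\[
\sum_{k_0<k<k_1}\big(z_k(J')-z_k(J)\big)^2\leqslant2\Big|\sum_{k_0<k<k_1}\big(\psi(z_k(J'))-\psi(z_k(J))\big)\Big|\leqslant4S.
\]
Adding up the intervals, and using $\sum_ih(-i)^2\leqslant2S$, we get $\|h\|_V^2\leqslant C(S+\|h\|_V\sqrt S)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:poly}]
On a cell, Lemma \ref{l:det} gives $\|\overline J-J^\circ\|_A^2\leqslant C\Gamma(J^\circ)$. Put $f:=J_0-J^\circ$ and $B:=\E[\|f\|_A^2]$ on this cell. By Lemma \ref{l:clock} and Jensen's inequality, $\E[\tau_1]\leqslant\E[\sigma_1]\leqslant CL$.

Write $\int_0^\cdot u\,d\sM=\mathsf B_\sigma$, with $\mathsf B$ a Brownian motion on an enlarged space. For $k+1\leqslant\sigma_1$, we have $z_k(J^\circ)=g_k+\delta_k$, where $g_k:=\mathsf B_{k+1}-\mathsf B_k$ and $\sum_k\delta_k^2\leqslant\|f\|_A^2$. The variable $\nu:=\lfloor\sigma_1\rfloor+1$ is a stopping time for the time-changed filtration at integer times, and $\psi(g_k)$ is centered with variance $3$. By Doob's inequality and Wald's identities,
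\[
\E\max_{l\leqslant\nu}\Big|\sum_{k<l}\psi(g_k)\Big|\leqslant2\sqrt{3\E[\nu]}\qquad\text{and}\qquad\E\sum_{k<\nu}g_k^2=\E[\nu].
\]
Since $|\psi(g+\delta)-\psi(g)|\leqslant2|g||\delta|+\delta^2$, the first term of $\Gamma(J^\circ)$ has mean at most $C(\sqrt L+\sqrt{LB}+B)$.

For $t\in I_k$, the eigenvalues of $V_{T_k}^{-1}V_t$ are at least $1$ and their product is at most $e$. Hence $\int_{I_k}\phi^*V_{T_k}^{-1}\phi\,dA\leqslant e$. So the drift part of the vector defining $q_k(J^\circ)$ has norm at most $\sqrt e\|f\|_A$. Its martingale part has fourth moment at most $C\mathbb P[\tau_1\geqslant k]$, by the Burkholder-Davis-Gundy inequality. Thus
\[
\E\max_kq_k(J^\circ)^2\leqslant CB+C\Big(\sum_{k\geqslant0}\mathbb P[\tau_1\geqslant k]\Big)^{1/2}\leqslant C(B+\sqrt L).
\]
By equivalence of norms, the last term of $\Gamma(J^\circ)$ is at most $Cn$ times the integral of $J_0^2$ over the original cell.

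Finally, the quantities $B$ of the $n$ cells add up to $Nb^2$. By the Cauchy-Schwarz inequality,
\[
N\E[\|\overline J-J_0\|_N^2]\leqslant C\big(n\sqrt L+\sqrt{nLNb^2}+Nb^2+n\|J_0\|_2^2\big).\qedhere
\]
\end{proof}

\subsection{A penalized least squares estimator}

The second estimator only needs a bound on the number of sign changes.

\begin{assumption}\label{a:sign}
We have $m\leqslant N$, and $\Sm$ has an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_m)^*$ in $\mathbb L^2([0,1],dt)$ made of functions with bounded variation. For each $h\in\Sm$, the interval $[0,1]$ splits into at most $m+1$ intervals, on each of which $h\geqslant0$ or $h\leqslant0$.
\end{assumption}

This holds in Cases (P) and (T), and for the algebraic polynomials of degree less than $m$. Use \eqref{lev} on the whole of $[0,1]$, with $\phi=\varphi$ and $V_0=mI$. Put
\[
D(J):=\sup_{0=t_0\leqslant\dots\leqslant t_{m+1}=1}\sum_{i=0}^m\Big|\int_{t_i}^{t_{i+1}}w\,dY^J\Big|,
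\]
and, for $\lambda\geqslant0$,
\[
\widetilde J_\lambda:=\arg\min_{J\in\Sm}\Big\{\gamma_N(J)+v\|J\|_2^2+\frac{2\lambda}ND(J)\Big\}.
\]
This is a strictly convex problem, and $\widetilde J_0$ is the ridge estimator.

\begin{proposition}\label{p:sign}
Under Assumption \ref{a:sign}, for every $M\in\mathfrak M$, $J_0\in\mathbb L^2([0,1],dt)$ and $\lambda\geqslant0$,
\[
\E[\|\widetilde J_\lambda-J_0\|_N^2]\leqslant18b^2+16(1+\|J_0\|_2^2)v+64vLe^{-\lambda^2/2}+16\lambda(b+4\sqrt v)\sqrt{vL}.
\]
\end{proposition}

The right-hand side increases with $b$. On $\mathcal F_m(b)$, the choice $\lambda^2=\log((b^2+vL)/(b^2+v))$ therefore gives the upper bound of Theorem \ref{t:main} in Case (T). The choice $\lambda^2=\log L$ gives $C\rho(b)\sqrt{\log(eL)}$ for all $b$ at once.

\begin{proof}
By Jensen's inequality,
\[
\E[\tau_1]\leqslant m\log\big(m^{-2}\E[{\rm trace}(V_1)]\big)=m\log(1+N/m)\leqslant mL.
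\]

\noindent{\bf Step 1. The penalty at $J^\circ$.}
Let $X:=\int_0^\cdot w\,d\sM$ and $\delta>0$. Consider the successive times at which $X$ has moved by $\delta$ since the previous one. Their number $\nu$ satisfies $\delta^2\E[\nu]\leqslant\E[\tau_1]$, and $X$ stays within $\delta$ of a step function of total variation $\delta\nu$. So the sum of the absolute increments of $X$ over any $m+1$ consecutive intervals is at most $\delta\nu+4m\delta$. Take $\delta=\sqrt L/2$, and bound the drift part of $D(J^\circ)$ by $\sqrt{\tau_1}\|J_0-J^\circ\|_A$. This gives
\begin{equation}\label{D}
\E[D(J^\circ)]\leqslant4m\sqrt L+\sqrt{mLNb^2}.
\end{equation}

\medskip\noindent{\bf Step 2. A representation of the noise.}
Put
\[
U_t:=\int_0^tV^{-1}\varphi\,d\sM\qquad\text{and}\qquad a_t:=\frac{\varphi(t)^*(U_1-U_t)}{w_t},
\]
with $a_t:=0$ if $w_t=0$. Since $\varphi\,d\sM=VdU$, an integration by parts shows that, for all $h=\theta^*\varphi$ simultaneously,
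\begin{equation}\label{ibp}
\int_0^1h\,d\sM=m\theta^*U_1+\int_0^1hwa\,dA.
\end{equation}
The matrix bracket of $U$ is $V_0^{-1}-V_t^{-1}$. In particular $m\E[|U_1|^2]\leqslant m$. Moreover, for a stopping time $T\leqslant1$, the variable $a_T$ is the terminal value of a continuous martingale started from $0$ at time $T$, with bracket at most $1$. By Bernstein's inequality, $\mathbb P[|a_T|>x\mid\mathcal F_T]\leqslant2e^{-x^2/2}$, and so
\[
\E[(|a_T|-\lambda)_+^2\mid\mathcal F_T]\leqslant4e^{-\lambda^2/2}.
\]
Apply this to $T=\inf\{t:\tau_t>y\}\wedge1$ on the event $\{\tau_1>y\}\in\mathcal F_T$, and integrate over $y\geqslant0$. We find that
\[
Q:=m|U_1|^2+\int_0^1(|a|-\lambda)_+^2d\tau\qquad\text{satisfies}\qquad\E[Q]\leqslant m+4mLe^{-\lambda^2/2}.
\]
By \eqref{ibp} and the Cauchy-Schwarz inequality, for all $h\in\Sm$,
\begin{equation}\label{noise}
\int_0^1h\,d\sM\leqslant\lambda\int_0^1|h|w\,dA+\|h\|_V\sqrt Q.
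\end{equation}

\medskip\noindent{\bf Step 3. Conclusion.}
Let $h:=\widetilde J_\lambda-J^\circ$. By Assumption \ref{a:sign}, $\int|h|w\,dA\leqslant D(\widetilde J_\lambda)+D(J^\circ)$. Comparing the objective function at $\widetilde J_\lambda$ and at $J^\circ$ then gives
\[
\|h\|_V^2+2\lambda\int_0^1|h|w\,dA\leqslant2\int_0^1h\,d\sM+2\|h\|_V\sqrt{Q'}+4\lambda D(J^\circ),
\]
where $Q':=\|J_0-J^\circ\|_A^2+m\|J^\circ\|_2^2$. After inserting \eqref{noise}, the integrals of $|h|w$ cancel. Therefore
\begin{equation}\label{Vbound}
\|h\|_V^2\leqslant8\big(Q+Q'+\lambda D(J^\circ)\big).
\end{equation}
Since $\E[Q']\leqslant Nb^2+m\|J_0\|_2^2$ and the risk is at most $2b^2+2\E[\|h\|_V^2]/N$, Inequality \eqref{D} completes the proof.
\end{proof}

The condition on the sign changes cannot be dropped. Steps 2 to 5 of the proof of Proposition \ref{p:lower} also apply with $\chi=1$ and $\varepsilon=1/2$, when $K\geqslant2^{16}$. The drifts then lie in the unit ball of the span of $\Sm$ and of the oscillating functions $f_j$. On this space, which depends on $N$ and has dimension at most $3m/2$, the minimax risk is at least $cvL$ without any bias. This agrees with \cite{KDLMW,Lat}.

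\section{Application to oracle inequalities and to least squares}\label{s:appl}

\subsection{Oracle inequalities}

The next corollary describes the possible extensions of \eqref{marie} to $\mathfrak M$.

\begin{corollary}\label{c:oracle}
Under Assumption \ref{a:spaces}, let $\kappa\geqslant1$, and suppose that an estimator $\widehat J$ satisfies
\begin{equation}\label{oracle}
\E[\|\widehat J-J_0\|_N^2]\leqslant\kappa\min_{J\in\Sm}\|J-J_0\|_2^2+\Lambda\frac mN
\end{equation}
for every $M\in\mathfrak M$ and every $J_0$ with $\|J_0\|_2\leqslant1$. Then
\[
\Lambda\geqslant c\Big(\sqrt L+\frac L\kappa\Big).
\]
Conversely, $\widetilde J_0$ satisfies \eqref{oracle} with $\kappa=18$ and $\Lambda=96L$. In Case (P), $\overline J$ satisfies \eqref{oracle} with $\Lambda=C(\sqrt L+L/\kappa)$ for all $\kappa\geqslant C$.
\end{corollary}

\begin{proof}
Let $c_0\leqslant1$ be a constant for which Proposition \ref{p:lower} holds. Then, for all $b\in[0,1]$,
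\[
\kappa b^2+\Lambda v\geqslant c_0\max\big(v\sqrt L,\,b\sqrt{vL}\big).
\]
Take $b=0$, and then $b=c_0\sqrt{vL}/(2\kappa)$, which is allowed since $vL\leqslant1$. This gives $\Lambda\geqslant c_0\sqrt L$ and $\Lambda\geqslant c_0^2L/(4\kappa)$. The converse statements follow from Proposition \ref{p:sign} with $\lambda=0$, and from Proposition \ref{p:poly} with $Cb\sqrt{vL}\leqslant\kappa b^2/2+C^2vL/(2\kappa)$.
\end{proof}

The bound of \cite{Marie} for the selected dimension implies \eqref{oracle} for each $m$ in the collection, with $\kappa$ and $\Lambda$ independent of $N$. So it cannot be extended to $\mathfrak M$ either, whatever the estimators and the selection rule.

\subsection{The least squares estimator}

In a well-specified model, least squares does not reach the rate of Theorem \ref{t:main}. Let $\widehat J_{m,N}$ be any estimator which minimizes $\gamma_N$ on $\Sm$ whenever the minimizer is unique.

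\begin{proposition}\label{p:ls}
Under Assumption \ref{a:spaces}, let $J_0=0$. Then
\[
\sup_{M\in\mathfrak M}\E[\|\widehat J_{m,N}\|_N^2]=\infty,\qquad\text{and}\qquad\sup_{M\in\mathfrak M}\E[\|\widetilde J_0\|_N^2]\geqslant cvL\quad\text{if }L\geqslant C.
\]
\end{proposition}

\begin{proof}
Assume first that $L\geqslant C$, and use the construction of Section \ref{s:lower} with $\omega=0$ and $\varepsilon=1/2$. We work conditionally on the event that one copy is of the first kind and all the others are of the third kind. Its probability is at least $1/(2e)$, and on it $\sM=\overline M^0$.

Let $h\in\Sm$ be given by Lemma \ref{l:interp}, with tangent $\frac n4(t-x_{K+1})$ in every cell. Then $\|h\|_2\leqslant1/2$. By \eqref{jump} and the first two estimates in the proof of \eqref{small},
\[
h=-s_k(\Theta\eta)_k+\zeta\quad\text{on each slot }S_k,\qquad\text{with }\|\zeta\|_A^2\leqslant n.
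\]
In particular $\|h\|_A^2\leqslant4nK$. Given $\mathcal H$, the mean of $\sM$ is $\int_0^\cdot g^0dA$, where $g^0:=s_k(\Theta G^0)_k$ on $S_k$, and $\E[\|g^0\|_A^2]\leqslant nK$. Since $G_k^0$ and $G_k^1$ have the same law, $\E[\eta_kG_k^0]=-\frac12\E[(G_k^1-G_k^0)^2]$. So Lemma \ref{l:coupling} gives
\[
\E\int_0^1h\,d\sM=\E\int_0^1hg^0dA\geqslant\frac n2\E[|\Theta(G^1-G^0)|^2]-n\sqrt K\geqslant\frac{nK}{128}-n\sqrt K.
\]
Let $(\widehat J,\alpha)$ be $(\widehat J_{m,N},0)$ or $(\widetilde J_0,m)$. Each cell contains an active slot, so $\gamma_N$ has a unique minimizer. The normal equations read
\[
\int_0^1h\,d\sM=\int_0^1h\widehat JdA+\alpha\int_0^1h\widehat Jdt.
\]
By \eqref{Vbound} with $\lambda=0$, we have $\E[\|\widetilde J_0\|_2^2]\leqslant CL$, and this remains true after the conditioning. So the last term has absolute mean at most $Cm\sqrt L$. For large $L$, we obtain $\E\int h\widehat JdA\geqslant cnK$, and then $\E[\|\widehat J\|_A^2]\geqslant cnK$ by the Cauchy-Schwarz inequality. Both estimators therefore have a risk at least $cnK/N\geqslant cvL$.

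Finally, let $N\geqslant m$ be arbitrary. When $J_0=0$, the quantity $\|\widehat J_{m,N}\|_A^2$ does not change if $\sM$ is multiplied by a nonzero constant. So we may build $\overline M^0$ for a much larger sample size $N'$, multiply it by $\sqrt{N/N'}$, and use the result in Step 5 of Section \ref{s:lower}. The risk of $\widehat J_{m,N}$ is still at least $cnK/N$, and $K\to\infty$ as $N'\to\infty$.
\end{proof}

\end{document}
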